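# REYNOLDS-NUMBER-INDEPENDENT CONVERGENCE OF THE MSPIN ALGORITHM FOR STEADY SINGLE-EDDY FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative Schwarz preconditioned inexact Newton (MSPIN) algorithm is observed to be much less sensitive to the Reynolds number than Newton's method. We prove such a difference for the steady two-dimensional Navier–Stokes equations in vorticity–stream function form. The analysis is at the continuous level, in a smooth simply connected cavity with zero-vorticity walls and a smooth forcing that vanishes at the walls. If the limiting inviscid flow is a nondegenerate single eddy, then MSPIN with suitable forcing terms converges quadratically for all large Reynolds numbers. The convergence radius, the error constant, and the bound on the GMRES iterations are independent of the Reynolds number. The hypothesis holds for every nonzero nonnegative such forcing in a disk, and for a nonempty open set of forcings in every cavity with positively curved boundary. For these flows in the disk, the unpreconditioned Jacobian is singular within a distance $O(\mathrm{Re}^{-1/2})$ of the solution.

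**Key words.** nonlinear preconditioning, field splitting, Navier–Stokes equations, high Reynolds number, convergence radius

**AMS subject classifications.** 65J15, 65N12, 35Q30, 76D05

## 1. Introduction

Newton's method for steady incompressible flow needs an increasingly accurate initial guess as the Reynolds number grows, and it is usually combined with continuation. Nonlinear preconditioning offers another remedy. The additive method ASPIN [8] and its restricted variant [10] solve nonlinear subproblems on subdomains. The MSPIN algorithm of Liu and Keyes [15] solves for one physical field after another and applies an inexact Newton method to the resulting corrections. In the cavity flow experiments of [8, 15], the preconditioned iterations remain effective at Reynolds numbers where Newton's method stagnates.

Liu and Keyes [16] proved that MSPIN converges locally at up to a quadratic rate, following An's analysis of ASPIN [1]. Their radius and constants are obtained by continuity, and Newton's method satisfies a theorem of the same form. This leaves open whether field splitting keeps the convergence region from collapsing as the problem becomes stiff.

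We answer this question for a class of recirculating flows. Let $\Omega\subset\mathbb R^2$ be smooth, bounded, and simply connected, and write $\{a,b\}=\partial_1a\,\partial_2b-\partial_2a\,\partial_1b$. We seek $x=(\omega,\psi)$ such that

$$
F(x)=\begin{bmatrix}-\Delta\omega+\lambda\{\psi,\omega\}-g\\ -\Delta\psi-\omega\end{bmatrix}=0\ \text{ in }\Omega,\qquad \omega=\psi=0\ \text{ on }\partial\Omega. \tag{1.1}
$$

The velocity is $(-\partial_2\psi,\partial_1\psi)$, $\omega$ is its clockwise vorticity, and $\lambda$ is the Reynolds number. Throughout, the forcing $g\in C^\infty(\overline\Omega)$ is independent of $\lambda$ and vanishes on $\partial\Omega$. We assume that the limit problem for $\lambda\to\infty$ has a nondegenerate solution whose streamlines surround a single stagnation point. The results are the following.

* For all large $\lambda$, (1.1) has a solution near the limit flow. MSPIN converges to it quadratically from a ball that does not depend on $\lambda$, with uniform constants (Theorem 4.3). The solution at one fixed Reynolds number is therefore a valid initial guess for every higher one.
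* In the disk, for a radial limit flow, $F'$ is singular at a smooth state within $O(\lambda^{-1/2})$ of the solution (Theorem 5.3). The convergence radius of Newton's method thus tends to zero.
* The assumptions require neither a small forcing nor convergence of the underlying Gauss–Seidel sweep (Appendix A).

The subproblems are solved exactly, as in [16]. We do not treat discretization, no-slip walls, or flows with several eddies. In particular, the lid-driven cavity itself is not covered.

The closest earlier analyses concern the Picard–Newton iteration of Pollock, Rebholz, Tu, and Xiao [21] and related preconditioners [13, 17]. They establish quadratic convergence with constants and admissible initial errors that depend on the viscosity, as does the classical theory of Newton's method [12]. Reynolds-robust preconditioners such as [11] address the linear systems. Monotone convergence results such as [5] use M-matrix structure and concavity, which (1.1) lacks. To our knowledge, no convergence radius independent of the Reynolds number was previously known for a Newton-type method on such flows.

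The proof rests on a property of the vorticity subproblem. A change of $\psi$ can be absorbed into a change of coordinates, after which $\lambda$ multiplies a fixed rotation field. Consequently, the solution operator of this subproblem is Lipschitz in $\psi$, uniformly in $\lambda$ (Theorem 3.4). The change of coordinates costs derivatives, and the Poisson subproblem restores them.

Several ingredients are borrowed. The limit problem is of Prandtl–Batchelor type [2], and the passage to first integrals under large drift is familiar from [3]. Diffeomorphisms that straighten streamlines are used for steady Euler flows in [9], and their infinitesimal form goes back to Moser [18].

Section 2 describes the algorithm and the assumptions. Section 3 studies the vorticity subproblem. The convergence theorem is proved in section 4, Newton's method is examined in section 5, and section 6 concludes.

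## 2. MSPIN

Let $K=(-\Delta)^{-1}$ with Dirichlet conditions. For $\psi\in C^1(\overline\Omega)$, define

$$
L_\psi=-\Delta+\lambda\{\psi,\cdot\},\qquad R(\psi)=L_\psi^{-1}:H^{-1}\to H^1_0,\qquad S(\psi)=R(\psi)g.
$$

The operator $\{\psi,\cdot\}$ is skew-symmetric. By the Lax–Milgram lemma, $R(\psi)$ exists and

$$
\|R(\psi)f\|_{H^1}\le C\|f\|_{H^{-1}}. \tag{2.1}
$$

Here and below, $C$ denotes constants that are independent of $\lambda$.

### 2.1. The algorithm

We solve first for the vorticity and then for the stream function. The preconditioned function and its Jacobian are

$$
\mathcal F(x)=\begin{bmatrix}\omega-S(\psi)\\ \psi-KS(\psi)\end{bmatrix},\qquad
\mathcal J(x)=\begin{bmatrix}I&-S'(\psi)\\0&I-KS'(\psi)\end{bmatrix}, \tag{2.2}
$$

where $S'(\psi)\varphi=-\lambda R(\psi)\{\varphi,S(\psi)\}$. The functions $F$ and $\mathcal F$ have the same zeros. Since the second equation in (1.1) is linear, the approximate Jacobian of [16, (2.35)] coincides with $\mathcal J$.

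Algorithm 2.1 is the algorithm of [16], posed in the Hilbert space $Z$ defined in (2.6).

> **Algorithm 2.1. MSPIN.** Choose $x^{(0)}$, $\alpha\in(0,\frac14]$, and $\eta_{\max}\in(0,\frac12]$. For $k=0,1,\dots$:
>
> 1. Solve the two subproblems and form $\mathcal F_k=\mathcal F(x^{(k)})$.
> 2. Choose $\eta_k\in[0,\eta_{\max}]$ and find $d$ with $\|\mathcal F_k-\mathcal J(x^{(k)})d\|\le\eta_k\|\mathcal F_k\|$.
> 3. Starting with $s=1$, reduce $s$ until $\frac12\|\mathcal F(x^{(k)}-sd)\|^2\le\frac12\|\mathcal F_k\|^2-\alpha s\,(\mathcal F_k,\mathcal J(x^{(k)})d)$.
> 4. Set $x^{(k+1)}=x^{(k)}-sd$.

### 2.2. Assumptions

*Assumption 2.1.* There are $\psi_\infty\in C^\infty(\overline\Omega)$ and $W\in C^\infty(\mathbb R)$ with $W(0)=0$ such that the following hold.

(i) $\psi_\infty$ vanishes on $\partial\Omega$ and has exactly one critical point in $\overline\Omega$, which is a nondegenerate interior maximum.

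(ii) $-\Delta\psi_\infty=W(\psi_\infty)$, and

$$
\int_{\{\psi_\infty>s\}}\big(g+\Delta W(\psi_\infty)\big)=0,\qquad 0<s<\max\psi_\infty. \tag{2.3}
$$

Thus $x_\infty=(W(\psi_\infty),\psi_\infty)$ is a steady Euler flow in which forcing and viscosity balance inside every streamline.

Let $D$ be the unit disk, with points $y$ and polar coordinates $(r,\theta)$. The Morse lemma, continued along a gradient-like flow, gives a smooth orientation-preserving diffeomorphism $\Theta:\overline\Omega\to\overline D$ with $\psi_\infty=(\max\psi_\infty)(1-|\Theta|^2)$. For any diffeomorphism $\Phi$ onto $\overline D$,

$$
\{1-|\Phi|^2,\,w\circ\Phi\}=-2\det(D\Phi)\,(\partial_\theta w)\circ\Phi. \tag{2.4}
$$

**Lemma 2.2.** *Under Assumption 2.1, there is $\zeta\in C^\infty(\overline\Omega)$, vanishing on $\partial\Omega$, with $\{\psi_\infty,\zeta\}=g+\Delta W(\psi_\infty)$.*

*Proof.* By (2.4), the equation for $w=\zeta\circ\Theta^{-1}$ has the form $\partial_\theta w=h$ with $h$ smooth. By (2.3), $h$ has mean zero on every circle about the origin. Hence

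$$w(y)=\frac1{2\pi}\int_0^{2\pi}t\,h(e^{it}y)\,dt$$

is a smooth solution. On $\partial\Omega$ we have $g+\Delta W(\psi_\infty)=W''(0)|\nabla\psi_\infty|^2$. So $h$ has one sign on the unit circle, and since its mean is zero, it vanishes there. The same then holds for $w$. $\square$

Let $\mathcal I=\{v\in H^1_0:\{\psi_\infty,v\}=0\}$ be the space of first integrals. The next assumption says that the linearized limit problem has no kernel. It takes the place of the usual nonsingularity of $F'(x^*)$.

*Assumption 2.3.* If $\varphi\in H^3\cap H^1_0$ and $v\in\mathcal I$ satisfy

$$
-\Delta\varphi=W'(\psi_\infty)\varphi+v,\qquad
\int\nabla\big(W'(\psi_\infty)\varphi+v\big)\cdot\nabla w+\int\{\varphi,\zeta\}w=0\quad\forall w\in\mathcal I, \tag{2.5}
$$

then $\varphi=0$.

Boundary layers limit the uniform regularity at the wall, whereas an extra derivative is needed at the stagnation point. We therefore use the Hilbert spaces

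$$
Y^m=\{v\in H^m:\psi_\infty v\in H^{m+1}\},\qquad \|v\|_{Y^m}^2=\|v\|_{H^m}^2+\|\psi_\infty v\|_{H^{m+1}}^2,
$$

and set

$$
Y=Y^1\cap H_0^1,\qquad X=Y^3\cap H^1_0,\qquad Z=Y\times X. \tag{2.6}
$$

Norms without a subscript are those of $Z$. The weight $\psi_\infty$ is comparable to the distance from $\partial\Omega$, and $\|v\|_{H^m}+\|\psi_\infty D^{m+1}v\|_{L^2}$ is an equivalent norm on $Y^m$. We use the following standard consequences of Sobolev embedding and elliptic regularity.

* $H^{m+1}\subset Y^m$, the embedding $Y^{m+1}\subset Y^m$ is compact, and differentiation maps $Y^{m+1}$ to $Y^m$.
* Multiplication by an $H^2$ function is bounded on $L^2$, $H^1$, and $H^2$, and hence on $Y^0$ and $Y^1$.
* $X\subset C^1(\overline\Omega)\cap C^2(\Omega)$.
* $K:Y^1\to X$ is bounded. To see this, apply elliptic regularity to $Kv$ and then to $\psi_\infty Kv$.

## 3. Some properties of the vorticity subproblem

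This section uses only part (i) of Assumption 2.1. We first straighten the streamlines of every $\psi$ near $\psi_\infty$. The usual proof of the Morse lemma loses two derivatives, and we can afford only one. For $C^k$ functions the sharper count is the Morse–Kuiper theorem [20]. The next two lemmas give the Sobolev version that we need.

Fix $\chi\in C_c^\infty(D)$ equal to one near the origin.

**Lemma 3.1.** *Let $k\ge4$ be an integer and $u\in H^k(\mathbb R^2)$, with $u(0)=0$ and $\nabla u(0)=0$. There is a symmetric matrix field $M$, constructed independently of $k$, such that $u=y^TMy$ on $D$ and*

$$
\|M\|_{H^{k-2}(D)}+\|y_iM\|_{H^{k-1}(D)}\le C\|u\|_{H^k},\qquad i=1,2.
$$

*Proof.* Take a Littlewood–Paley decomposition $u=\sum_{j\ge0}u_j$, and put $c_j=2^{kj}\|u_j\|_{L^2}$, so that $\sum c_j^2\le C\|u\|_{H^k}^2$. The series converges in $C^1$. Hence $u=\sum\tilde u_j$, where $\tilde u_j=u_j-u_j(0)-\nabla u_j(0)\cdot y$. Define

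$$
M_j(y)=\chi(2^jy)\int_0^1(1-t)D^2u_j(ty)\,dt+\big(1-\chi(2^jy)\big)\frac{\tilde u_j(y)}{|y|^2}I.
$$

Taylor's formula gives $y^TM_jy=\tilde u_j$.

For $j=0$, Bernstein's inequalities bound the following quantities by $C\|u_0\|_{L^2}$:

$$
\|M_0\|_{L^\infty},\qquad \|D^lM_0\|_{L^2(\mathbb R^2)}\ \ (l\ge1),\qquad \|D^l(y_iM_0)\|_{L^2(\mathbb R^2)}\ \ (l\ge2).
$$

In the last two, the affine part of $\tilde u_0$ contributes terms that are $O(|y|^{-2})$ at infinity and hence square integrable. Scaling now gives

$$
\|M_j\|_{H^l(D)}+\|y_iM_j\|_{H^{l+1}(D)}\le C2^{(l+2)j}\|u_j\|_{L^2},\qquad l\ge1.
$$

For $l=k-2\pm1$, the right-hand side is $C2^{\pm j}c_j$. The real interpolation identity $(H^{n-1},H^{n+1})_{1/2,2}=H^n$ shows that $M=\sum M_j$ satisfies the stated bounds. $\square$

**Lemma 3.2.** *There is $\rho_0>0$ such that every $\psi$ in the ball $\mathcal B=\{\psi\in X:\|\psi-\psi_\infty\|_X\le\rho_0\}$ has the following properties. It satisfies $\frac12\psi_\infty\le\psi\le2\psi_\infty$, and its only critical point $p$ is a nondegenerate maximum. There is a $C^1$ diffeomorphism $\Phi:\overline\Omega\to\overline D$ with*

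$$
\psi=\psi(p)(1-|\Phi|^2),\qquad \|\Phi-\Theta\|_{H^3}\le C\|\psi-\psi_\infty\|_X.
$$

*If also $\psi\in H^k(\Omega)$ with $k\ge4$, then $\Phi\in H^{k-1}(\Omega)$.*

*Proof.* After composing with $\Theta^{-1}$, we may assume that $\Omega=D$ and $\Theta(y)=y$. Put $e=\|\psi-\psi_\infty\|_X$. The first assertions, together with $|p|\le Ce$, follow from closeness in $C^1(\overline D)$ and in $C^2$ near the origin.

We compose $\psi$ with the smooth diffeomorphism $y\mapsto y+\chi(y)p$, which moves the critical point to the origin. Since $\psi_\infty$ is smooth, the result is still within $Ce$ of $\psi_\infty$ in $X$. It therefore suffices to treat $p=0$. Then

$$1-\psi/\psi(0)=|y|^2+u,\qquad \|u\|_X\le Ce,\quad u(0)=0,\quad\nabla u(0)=0.$$

Apply Lemma 3.1 to $\chi u$ and add $(1-\chi)u|y|^{-2}I$ to the resulting matrix. This gives $u=y^TMy$ with $\|M\|_{H^2}+\|y_iM\|_{H^3}\le Ce$.

Let $h(M)=(I+M)^{1/2}-I$ and $\Phi(y)=y+h(M)y$. Then $|\Phi|^2=|y|^2+u$, and

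$$
\partial_j(\Phi-y)=h(M)\,\partial_jy+\big(h'(M)[\partial_jM]\big)y.
$$

Both $M$ and $y_i\partial_jM$ are $O(e)$ in the algebra $H^2$, so $\|\Phi-y\|_{H^3}\le Ce$. The same formula in $H^{k-2}$ proves the last assertion.

For small $\rho_0$, the map $\Phi$ is $C^1$-close to the identity and so is injective. It satisfies $|\Phi|<1$ in $D$ and $|\Phi|=1$ on $\partial D$. Hence it is a diffeomorphism onto $\overline D$. $\square$

**Lemma 3.3.** *If $\rho_0$ is small enough, then for all $\psi\in\mathcal B$ and all $\lambda\ge0$,*

$$
\|R(\psi)f\|_{H^2}\le C\|f\|_{L^2},\qquad \|R(\psi)f\|_{Y^2}\le C\|f\|_{H^1}, \tag{3.1}
$$

$$
\|R(\psi)(f+\operatorname{div}h)\|_{Y^1}\le C\big(\|f\|_{L^2}+\|h\|_{Y^0}\big). \tag{3.2}
$$

*Proof. Step 1.* Let $A_0$ be a fixed smooth, symmetric, positive definite matrix field on $\overline D$. For real $\tau,\tau'$, consider

$$
-\operatorname{div}(A_0\nabla w)+\tau\partial_\theta w+i\tau'w=f\in L^2,\qquad w\in H^1_0(D). \tag{3.3}
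$$

The solution lies in $H^2$, and testing with $\bar w$ gives $\|w\|_{H^1}\le C\|f\|_{L^2}$. We show that $\|w\|_{H^2}\le C\|f\|_{L^2}$, uniformly in $\tau$ and $\tau'$.

For smooth real $w$, the Cayley–Hamilton theorem gives

$$
(A_0:D^2w)\Delta w=\operatorname{tr}\big(A_0(D^2w)^2\big)+\operatorname{tr}A_0\,\det D^2w.
$$

Also $2\det D^2w=\operatorname{div}(\Delta w\nabla w-D^2w\nabla w)$. If $w=0$ on $\partial D$, the normal component of this vector field on $\partial D$ is $w_r^2\ge0$. Integrating by parts, we obtain the classical inequality (cf. [14])

$$
\operatorname{Re}\int\operatorname{div}(A_0\nabla w)\,\Delta\bar w\ge c\|D^2w\|_{L^2}^2-C\|\nabla w\|_{L^2}^2,\qquad c>0.
$$

It extends to all complex $w\in H^2\cap H^1_0$. The Dirichlet integral is invariant under rotations, so $\operatorname{Re}\int(\tau\partial_\theta w+i\tau'w)\Delta\bar w=0$. Testing (3.3) with $-\Delta\bar w$ proves the claim.

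*Step 2.* Let $\tau'=0$, and let $f\in Y^0$ be real, where the weight on $D$ is $1-|y|^2$. Put $\partial=\partial_1+i\partial_2$ and $u=(1-|y|^2)\partial w\in H^1_0$. Since $\partial\partial_\theta=(\partial_\theta-i)\partial$, the function $u$ solves (3.3) with $\tau'=-\tau$. Its right-hand side is $(1-|y|^2)\partial f$ plus derivatives of $w$ of order at most two, with smooth coefficients independent of $\tau$. Step 1 gives $\|u\|_{H^2}\le C\|f\|_{Y^0}$, and therefore $\|w\|_{Y^2}\le C\|f\|_{Y^0}$.

*Step 3.* Write $R(\psi)f=w\circ\Phi$. By (2.4),

$$
-\operatorname{div}(A\nabla w)-2\lambda\psi(p)\,\partial_\theta w=\frac{f}{\det D\Phi}\circ\Phi^{-1},\qquad
A=\frac{D\Phi\,D\Phi^T}{\det D\Phi}\circ\Phi^{-1}.
$$

Let $A_0$ be the corresponding field for $\Theta$. The maps $\Phi$ and $\Phi^{-1}$ are bounded in $W^{2,4}$, so composition with them is bounded on $H^j$ for $0\le j\le2$. Since $\Theta$ is smooth, $\|A-A_0\|_{H^2}\le C\rho_0$.

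The operator $\operatorname{div}((A-A_0)\nabla\cdot)$ thus has norm at most $C\rho_0$ from $H^2$ to $L^2$ and from $Y^2$ to $Y^0$. A Neumann series extends the bounds of Steps 1 and 2 from $A_0$ to $A$.

Composition with $\Phi$ is also bounded on $Y^2$, because the weights are comparable. Indeed, the weighted third derivatives of $w\circ\Phi$ consist of three kinds of terms. The weighted $D^3w$ is in $L^2$. The weighted $D^2w\in L^4$ is multiplied by $D^2\Phi\in L^4$. The weighted $\nabla w\in L^\infty$ is multiplied by $D^3\Phi\in L^2$. This proves (3.1).

*Step 4.* Let $v=R(\psi)(f+\operatorname{div}h)$. Its $H^1$ norm is controlled by (2.1). Multiplication by $\psi$ commutes with $\{\psi,\cdot\}$, so

$$
L_\psi(\psi v)=\psi(f+\operatorname{div}h)-2\nabla\psi\cdot\nabla v-v\Delta\psi\in L^2.
$$

By (3.1), $\psi v$ is bounded in $H^2$. Hence $\psi D^2v$, and with it $\psi_\infty D^2v$, is bounded in $L^2$. This proves (3.2). $\square$

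For fixed $\lambda$, the map $\psi\mapsto R(\psi)\in\mathcal L(L^2,H^2)$ is smooth, with derivative

$$R'(\psi)[\varphi]f=-\lambda R(\psi)\{\varphi,R(\psi)f\}.$$

The next theorem shows that the factor $\lambda$ cancels.

**Theorem 3.4.** *For $\psi,\tilde\psi\in\mathcal B$, $\varphi\in X$, $f\in H^1$, and $\lambda\ge0$,*

$$
\|R'(\psi)[\varphi]f\|_Y\le C\|\varphi\|_X\|f\|_{H^1}, \tag{3.4}
$$

$$
\|(R(\psi)-R(\tilde\psi))f\|_Y\le C\|\psi-\tilde\psi\|_X\|f\|_{H^1}, \tag{3.5}
$$

$$
\|(R'(\psi)-R'(\tilde\psi))[\varphi]f\|_Y\le C\lambda\|\psi-\tilde\psi\|_X\|\varphi\|_X\|f\|_{H^1}. \tag{3.6}
$$

*Proof.* We first find a number $\gamma$ and a vector field $V$ such that

$$
\varphi=\gamma\psi+V\cdot\nabla\psi,\qquad V|_{\partial\Omega}=0,\qquad |\gamma|+\|V\|_{H^2}\le C\|\varphi\|_X. \tag{3.7}
$$

Take $\gamma=\varphi(p)/\psi(p)$ and $\tilde\varphi=\varphi-\gamma\psi$. On a small ball about $p$, of radius independent of $\psi$, put

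$$
N(z)=\int_0^1D^2\psi(p+t(z-p))\,dt,\qquad E(z)=\int_0^1\nabla\tilde\varphi(p+t(z-p))\,dt.
$$

Then $\nabla\psi=N(z)(z-p)$ and $\tilde\varphi=E(z)\cdot(z-p)$, and $N$ is symmetric and uniformly negative definite. This averaging is bounded on $H^2$: it does not increase the maximum norm, and dilation by $t$ multiplies the $L^2$ norm of an $l$th derivative by at most $t^{l-1}$.

Near $p$ we may therefore take $V=N^{-1}E$. Away from $p$ we take $V=\tilde\varphi\,\nabla\psi/|\nabla\psi|^2$. A partition of unity gives (3.7).

Now let

$$v=R(\psi)f,\qquad b=\lambda\{\psi,v\}=f+\Delta v,\qquad u=V\cdot\nabla v\in H^1_0.$$

By (3.1),

$$
\|b\|_{Y^0}\le C\|f\|_{H^1},\qquad \|u\|_{Y^1}\le C\|\varphi\|_X\|f\|_{H^1}.
$$

The product rule for the Lie derivative of $d\psi\wedge dv$ reads

$$
\{V\cdot\nabla\psi,v\}+\{\psi,V\cdot\nabla v\}=\operatorname{div}(\{\psi,v\}V).
$$

By density it holds in $L^2$ for $\psi\in H^3$ and $V,v\in H^2$. Multiply it by $\lambda$ and use $\lambda\{\psi,u\}=L_\psi u+\Delta u$. With (3.7), this gives

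$$
\lambda R(\psi)\{\varphi,v\}=R(\psi)\big(\gamma b+\operatorname{div}(bV-\nabla u)\big)-u.
$$

Now (3.4) follows from (3.2), and integration along a segment gives (3.5).

Finally, with $R=R(\psi)$ and $\tilde R=R(\tilde\psi)$, the difference in (3.6) equals

$$
-\lambda R\{\varphi,(R-\tilde R)f\}-\lambda(R-\tilde R)\{\varphi,\tilde Rf\}.
$$

The operator $\{\varphi,\cdot\}$ maps $H^1$ to $L^2$ and $H^2$ to $H^1$ with norm at most $C\|\varphi\|_X$. Hence (3.1) and (3.5) give (3.6). $\square$

## 4. Uniform local convergence and convergence rate

Let Assumption 2.1 hold and let $\lambda\ge1$. Applying $L_\psi$ to $W(\psi)+\lambda^{-1}\zeta\in H^1_0$, we obtain the exact representation

$$
S(\psi)=W(\psi)+\lambda^{-1}\zeta+R(\psi)H(\psi), \tag{4.1}
$$

where

$$
H(\psi)=g+\Delta W(\psi)-\{\psi,\zeta\}+\lambda^{-1}\Delta\zeta.
$$

Composition with $W$ is a smooth map on $H^3$. So $H:\mathcal B\to H^1$ has first and second derivatives that are bounded uniformly in $\lambda$, and

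$$H'(\psi)\varphi=\Delta(W'(\psi)\varphi)-\{\varphi,\zeta\}.$$

By Lemma 2.2, $H(\psi_\infty)=\lambda^{-1}\Delta\zeta$. Therefore

$$
\|H(\psi)\|_{H^1}\le C\big(\lambda^{-1}+\|\psi-\psi_\infty\|_X\big). \tag{4.2}
$$

Define

$$
S_0\varphi=W'(\psi_\infty)\varphi+R(\psi_\infty)H'(\psi_\infty)\varphi.
$$

By (3.1), $S_0:X\to Y^2$ is bounded uniformly in $\lambda$. Thus $S_0$ maps the unit ball of $X$ into a compact subset of $Y$ that does not depend on $\lambda$.

**Lemma 4.1.** *We have*

$$
\|S(\psi_\infty)-W(\psi_\infty)\|_Y+\|S'(\psi_\infty)-S_0\|_{X\to Y}\le C/\lambda, \tag{4.3}
$$

*and, for $\psi,\tilde\psi\in\mathcal B$,*

$$
\|S'(\psi)-S'(\tilde\psi)\|_{X\to Y}\le C\big(1+\lambda\|\tilde\psi-\psi_\infty\|_X\big)\|\psi-\tilde\psi\|_X. \tag{4.4}
$$

*Proof.* Differentiating (4.1) gives

$$
S'(\psi)\varphi=W'(\psi)\varphi+R(\psi)H'(\psi)\varphi+R'(\psi)[\varphi]H(\psi).
$$

Estimate (4.3) follows from (3.1), (3.4), and (4.2).

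By (3.1) and (3.5), the first two terms are Lipschitz in $\psi$, uniformly in $\lambda$. The difference of the third terms at $\psi$ and $\tilde\psi$ is

$$
R'(\psi)[\varphi]\big(H(\psi)-H(\tilde\psi)\big)+\big(R'(\psi)-R'(\tilde\psi)\big)[\varphi]H(\tilde\psi).
$$

We bound the first part by (3.4), and the second by (3.6) and (4.2). $\square$

**Lemma 4.2.** *If Assumption 2.3 also holds, then for all large $\lambda$ the operator $I-KS'(\psi_\infty)$ is invertible on $X$, with uniformly bounded inverse.*

*Proof.* By (4.3) it suffices to treat $I-KS_0$. Since $KS_0$ is compact, a uniform lower bound is enough.

Suppose that $\lambda_j\to\infty$, $\|\varphi_j\|_X=1$, and $\varphi_j-KS_0\varphi_j\to0$. Put $v_j=R(\psi_\infty)H'(\psi_\infty)\varphi_j$. By compactness, along a subsequence $v_j\to v$ in $Y$ and $\varphi_j\to\varphi$ in $X$. Then $\|\varphi\|_X=1$ and $-\Delta\varphi=W'(\psi_\infty)\varphi+v$. We have

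$$
-\Delta v_j+\lambda_j\{\psi_\infty,v_j\}=H'(\psi_\infty)\varphi_j.
$$

Dividing by $\lambda_j$ shows that $v\in\mathcal I$. Testing with $w\in\mathcal I$ removes the term containing $\lambda_j$, and in the limit

$$
\int\nabla v\cdot\nabla w=\int w\,H'(\psi_\infty)\varphi\qquad\forall w\in\mathcal I. \tag{4.5}
$$

Thus $(\varphi,v)$ solves (2.5), which contradicts Assumption 2.3. $\square$

We can now prove the main theorem.

**Theorem 4.3.** *Let Assumptions 2.1 and 2.3 hold. There are positive constants $\lambda_0$, $\rho$, $\eta_{\max}$, and $C$ such that the following hold for every $\lambda\ge\lambda_0$.*

(i) *Problem (1.1) has exactly one solution $x_\lambda$ with $\|x_\lambda-x_\infty\|\le\rho$, and $\|x_\lambda-x_\infty\|\le C/\lambda$.*

(ii) *If $\|x^{(0)}-x_\infty\|\le\rho$, then Algorithm 2.1 is well defined and always accepts the full step. The errors $e_k=\|x^{(k)}-x_\lambda\|$ satisfy*

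$$
e_{k+1}\le\tfrac12e_k,\qquad e_{k+1}\le C\big(e_k^2+\eta_ke_k\big). \tag{4.6}
$$

*If also $\eta_k\le\|\mathcal F(x^{(k)})\|$, then $e_{k+1}\le Ce_k^2$.*

(iii) *For $\eta_k>0$, GMRES started from zero meets the tolerance in step 2 within $C(1+\log(1/\eta_k))$ iterations.*

*Proof.* (i) By (2.2) and Lemmas 4.1 and 4.2, for large $\lambda$ and $\|x-x_\infty\|\le\rho_0$,

$$
\|\mathcal F(x_\infty)\|\le C/\lambda,\qquad\|\mathcal J(x_\infty)^{\pm1}\|\le C,\qquad\|\mathcal J(x)-\mathcal J(x_\infty)\|\le C\|x-x_\infty\|.
$$

Choose $\rho_1\le\rho_0$, independent of $\lambda$, such that

$$
\|I-\mathcal J(x_\infty)^{-1}\mathcal J(x)\|\le\tfrac14\qquad\text{on }\mathcal N=\{x:\|x-x_\infty\|\le\rho_1\}. \tag{4.7}
$$

For large $\lambda$, the map $x\mapsto x-\mathcal J(x_\infty)^{-1}\mathcal F(x)$ is a contraction of $\mathcal N$ into itself. Its fixed point $x_\lambda$ is the only solution in $\mathcal N$, and $\|x_\lambda-x_\infty\|\le C/\lambda$. Below we take $\rho\le\rho_1/3$ small, and then $\lambda_0$ so large that $\|x_\lambda-x_\infty\|\le\rho$.

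(ii) By (4.7), on $\mathcal N$ we have

$$
\|\mathcal J(x)^{\pm1}\|\le C,\qquad C^{-1}\|x-x_\lambda\|\le\|\mathcal F(x)\|\le C\|x-x_\lambda\|. \tag{4.8}
$$

Since $\lambda\|x_\lambda-x_\infty\|\le C$, estimate (4.4) gives

$$
\|\mathcal J(x)-\mathcal J(x_\lambda)\|\le C\|x-x_\lambda\|. \tag{4.9}
$$

Let $h=x-x_\lambda$ with $\|h\|\le2\rho$, and let $d$ satisfy step 2 at $x$ with forcing term $\eta$. Then

$$
\mathcal J(x)(h-d)=\int_0^1\big(\mathcal J(x)-\mathcal J(x_\lambda+th)\big)h\,dt+\mathcal F(x)-\mathcal J(x)d.
$$

Compare both Jacobians in the integral with $\mathcal J(x_\lambda)$. By (4.8) and (4.9),

$$\|h-d\|\le C(\|h\|+\eta)\|h\|.$$

For small $\rho$ and $\eta_{\max}$, this implies $\|h-d\|\le\frac12\|h\|$ and $\|\mathcal F(x-d)\|\le\frac12\|\mathcal F(x)\|$.

We also have $(\mathcal F(x),\mathcal J(x)d)\le\frac32\|\mathcal F(x)\|^2$ and $\alpha\le\frac14$. For $s=1$, the right-hand side in step 3 is therefore at least $\frac18\|\mathcal F(x)\|^2$, and the full step is accepted. Induction gives (4.6), and (4.8) gives the last assertion of (ii).

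(iii) We use a determinant argument of the kind due to Nevanlinna [19]. Let $T=I-\mathcal J(x^{(k)})$. By Lemma 4.1, $T$ differs by $O(\rho+\lambda^{-1})$ from the map $(\sigma,\varphi)\mapsto(S_0\varphi,KS_0\varphi)$, which sends the unit ball into a fixed compact set. For small $\rho$ and large $\lambda_0$ we may thus write $T=T_0+E$, where $\|E\|\le\frac14$ and $T_0$ has uniformly bounded rank and norm.

For complex $|z|\le2$, put

$$a(z)=\det\big(I-z(I-zE)^{-1}T_0\big)=\sum_{j\ge0} a_jz^j.$$

By Cramer's rule, $a(z)$ and $a(z)(I-zT)^{-1}$ are analytic and uniformly bounded for $|z|\le2$. By (4.8), $|a(1)|\ge1/C$.

The $l$th Taylor coefficient of $a(z)(I-zT)^{-1}$ is $q_l(T)$, where $q_l(t)=\sum_{j\le l}a_jt^{l-j}$. Cauchy's estimates give

$$\|q_l(T)\|\le C2^{-l},\qquad |q_l(1)-a(1)|\le C2^{-l}.$$

Once $l$ exceeds a fixed constant, $q_l(1-t)/q_l(1)$ is an admissible residual polynomial for $\mathcal J(x^{(k)})$. So $l$ GMRES steps reduce the residual by a factor of at most $C2^{-l}$. $\square$

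*Remark 4.4.* By (i), $x_{\lambda_0}$ is an admissible initial guess for every $\lambda\ge\lambda_0$. Continuation can stop at $\lambda_0$. With $\eta_k\le\min\{\eta_{\max},\|\mathcal F(x^{(k)})\|\}$, accuracy $\varepsilon$ at any higher Reynolds number then takes $O(\log\log(1/\varepsilon))$ outer iterations, uniformly in $\lambda$. Each GMRES step costs one scalar convection–diffusion solve and one Poisson solve.

## 5. The unpreconditioned Newton method

In this section $\Omega=D$, and Assumption 2.1 holds with a radial function $\psi_\infty=U(r)$. We show that a wave of amplitude $O(\lambda^{-1/2})$ can make $F'$ singular. The mechanism is the feedback between a wave and the mean flow, familiar in fluid dynamics [6].

Write $\langle v\rangle$ for the circular mean of $v$, and $v^\perp=v-\langle v\rangle$. The function $a=U'/r$ is smooth and negative on $\overline D$. We have

$$\{U,\cdot\}=a\,\partial_\theta,\qquad \langle\{v,w\}\rangle=r^{-1}\partial_r\langle v\,\partial_\theta w\rangle.$$

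Abbreviate $W'=W'(U)$, and let $\mathcal A=-\Delta-W'$ with Dirichlet conditions. On the angular mode $m$ it acts as

$$\mathcal A_m=-\partial_r^2-r^{-1}\partial_r+m^2r^{-2}-W'.$$

Differentiating $-\Delta U=W(U)$ gives $\mathcal A_1U'=0$. For smooth $v\ne0$ with $v(0)=v(1)=0$, it follows that

$$
\int_0^1v\,\mathcal A_1v\;r\,dr=\int_0^1U'^2\big((v/U')'\big)^2r\,dr>0.
$$

Since $\mathcal A$ has compact resolvent and $\mathcal A_m\ge\mathcal A_1$ for $m\ge1$,

$$
\mathcal A\text{ is positive definite on functions with zero circular mean.} \tag{5.1}
$$

Let $I_0=[\frac14,\frac34]$, and let $b_1,b_2$ be smooth functions supported in its interior. For an integer $m\ge1$, put

$$
b=b_1(r)\cos m\theta+b_2(r)\sin m\theta,\qquad \xi=\mathcal A^{-1}b,\qquad q=-\Delta\xi=b+W'\xi.
$$

Both $\xi$ and $q$ are smooth and vanish on $\partial D$. For a radial $\sigma\in H^1_0$, set $\mu=r\sigma'$ and $\varphi=K\sigma$, and define

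$$
\mathcal M\mu=\Big\langle\Big(\mathcal A^{-1}\frac{\sigma'\xi-\varphi'q}{U'}-\frac{\varphi'\xi}{U'}\Big)\partial_\theta b\Big\rangle. \tag{5.2}
$$

We regard $\mathcal M$ as an operator on $L^2(I_0)$, extending $\mu$ by zero. Direct integration gives

$$
\varphi'(r)=\frac1{2r}\int_0^1\min(r,s)^2\mu(s)\,\frac{ds}s. \tag{5.3}
$$

**Lemma 5.1.** *The operator $\mathcal M$ is compact. For suitable $m$, $b_1$, and $b_2$, it has an algebraically simple positive eigenvalue with a Lipschitz eigenfunction supported in the interior of $I_0$.*

*Proof.* Let $G(r,s)$ be the Green function of $\mathcal A_m$ with respect to $s\,ds$, and put $c_i=\mathcal A_m^{-1}b_i$. Then $\mathcal M\mu=\frac m2(k_1b_2-k_2b_1)$, where

$$
k_i(r)=\int_0^1G(r,s)\,\frac{\mu c_i/s-\varphi'(b_i+W'c_i)}{U'}\,s\,ds-\frac{\varphi'(r)c_i(r)}{U'(r)}. \tag{5.4}
$$

Thus $\mathcal M=PQ$, with $Q\mu=\frac m2(-k_2,k_1)$ and $P(h_1,h_2)=h_1b_1+h_2b_2$. The kernel $G$ and the kernel of $\mu\mapsto\varphi'/U'$ are Lipschitz on $[0,1]\times I_0$. Hence the $k_i$ are Lipschitz on $I_0$, and $\mathcal M$ is compact. Its nonzero eigenvalues, with their multiplicities, are those of $QP$ on $C^{1/2}(I_0)^2$.

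Take $r_1=\frac13$ and $r_2=\frac23$. Let $b_i\ge0$, with $\int b_i\,r\,dr=1$, concentrate at $r_i$. For $(h_1,h_2)$ in the unit ball of $C^{1/2}(I_0)^2$, the functions (5.4) remain bounded in the Lipschitz norm. They converge in the maximum norm, uniformly over this ball. By interpolation, $QP$ converges in operator norm to the operator obtained by replacing each $b_i$ by a point mass of weight $1/r_i$ at $r_i$.

In this limit $c_i=G(\cdot,r_i)$, and (5.4) gives $k_1(r_2)=k_2(r_1)=k(\mu)$, where

$$
k(\mu)=\int_0^1G(r_1,s)G(s,r_2)\frac{\mu/s-\varphi'W'}{U'}\,s\,ds-G(r_1,r_2)\sum_{i=1}^2\frac{\varphi'(r_i)}{U'(r_i)}.
$$

The limiting operator $\mu\mapsto\frac m2k(\mu)(b_2-b_1)$ has rank at most one. Its only possible nonzero eigenvalue is $\frac m2k(b_2-b_1)$.

We show that this number is nonzero for large $m$. For $\mu=b_2-b_1$, formula (5.3) gives $\varphi'(r_2)=0$ and $\varphi'(r_1)\ne0$, independently of $m$.

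The Green function has the form $G(r,s)=y_-(\min(r,s))\,y_+(\max(r,s))$, with $y_\pm>0$ and $y_-/y_+$ increasing. Therefore

$$G(r_1,s)G(s,r_2)\le G(r_1,r_2)G(s,s).$$

For large $m$, the quadratic form of $\mathcal A_m$ at $v$ is at least

$$\int_0^1\Big(v'^2+\frac{m^2v^2}{4r^2}\Big)r\,dr\ge m\int_0^1|vv'|\,dr\ge m\,v(s)^2,$$

so $G(s,s)\le1/m$. It follows that

$$
\frac{k(b_2-b_1)}{G(r_1,r_2)}=-\frac{\varphi'(r_1)}{U'(r_1)}+O(1/m).
$$

Fix $m$ so that this is nonzero. A simple real eigenvalue remains simple and real under small real perturbations, so it persists for sufficiently concentrated smooth $b_i$. Replacing $b_2$ by $-b_2$ changes the sign of $\mathcal M$, so the eigenvalue can be made positive. Its eigenfunction lies in the range of $\mathcal M$, which gives the stated regularity and support. $\square$

Fix this choice. Denote the eigenvalue by $1/t_1$ and the eigenfunction by $\nu$, and put $f=-\nu'/r\in L^2$. For $t>0$, let $\delta=(t/\lambda)^{1/2}$, and consider the state

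$$(\omega,\psi)=(W(U)+\delta q,\ U+\delta\xi).$$

A pair $(\sigma,\varphi)$ is in the kernel of $F'$ at this state exactly when $\varphi=K\sigma$ and $J_{\lambda,t}\sigma=0$, where

$$
J_{\lambda,t}\sigma=-\Delta\sigma+\lambda a\,\partial_\theta\mathcal AK\sigma+\lambda\delta B\sigma,\qquad B\sigma=\{\xi,\sigma\}+\{K\sigma,q\}.
$$

The operator $J_{\lambda,t}:H^2\cap H^1_0\to L^2$ is Fredholm of index zero.

**Lemma 5.2.** *Suppose that $J_{\lambda,t}\sigma=\varepsilon f$ along a sequence with $\lambda\to\infty$, $t\to\hat t>0$, $\varepsilon\to\hat\varepsilon$, and $\sigma\rightharpoonup\hat\sigma$ in $H^1_0$. Then $\hat\sigma$ is radial, $\mu=r\hat\sigma'$ vanishes outside $I_0$, and*

$$
\mu-\hat t\,\mathcal M\mu=\hat\varepsilon\nu. \tag{5.5}
$$

*If $\hat\sigma=0$, then $\sigma\to0$ strongly in $H^1_0$.*

*Proof.* Write $\sigma=\sigma_0+\delta\sigma_1$ with $\sigma_0=\langle\sigma\rangle$, and put $\varphi=K\sigma$ and $\varphi_i=K\sigma_i$. Since $\langle B\sigma_0\rangle=0$, the equation splits into

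$$
a\,\partial_\theta\mathcal A\varphi_1=-(B\sigma)^\perp+(\lambda\delta)^{-1}\Delta\sigma^\perp,\qquad-\Delta\sigma_0+t\langle B\sigma_1\rangle=\varepsilon f. \tag{5.6}
$$

Here $\lambda\delta\to\infty$, and $B\sigma$ converges weakly in $L^2$, hence strongly in $H^{-1}$. The operator $a\,\partial_\theta$ has a bounded inverse on the elements of $H^{-1}$ with zero circular mean. By (5.1), $\varphi_1$ converges strongly in $H^1_0$ to some $\hat\varphi_1$.

Thus $\sigma_1\to\hat\sigma_1=-\Delta\hat\varphi_1$ in $H^{-1}$. Since $\delta\to0$, the limit $\hat\sigma$ is radial. With $\hat\varphi=K\hat\sigma$, the first equation in (5.6) gives

$$
\mathcal A\hat\varphi_1=(\hat\sigma'\xi-\hat\varphi'q)/U'.
$$

Substituting $\hat\sigma_1=W'\hat\varphi_1+\mathcal A\hat\varphi_1$ and using (5.2), we find

$$
r\langle B\hat\sigma_1\rangle=\partial_r\langle\hat\varphi_1\partial_\theta q-\hat\sigma_1\partial_\theta\xi\rangle=(\mathcal M\mu)'.
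$$

The second equation in (5.6) now shows that $\mu-\hat t\mathcal M\mu-\hat\varepsilon\nu$ is constant on $(0,1)$. Near the origin this expression equals $r\hat\sigma'$, so the constant is zero because $\hat\sigma\in H^1$. This proves (5.5) and the assertion on the support.

For the last assertion, test the equation with $\sigma$ to obtain

$$
\|\nabla\sigma\|_{L^2}^2=t\int aW'\sigma_1\partial_\theta\varphi_1-t\int\sigma_1\{\varphi,q\}-t\int\sigma_0\{\varphi_1,q\}+\varepsilon\int f\sigma.
$$

Since $aW'$ is radial, the first integral equals $\int\nabla(aW')\cdot\nabla\varphi_1\,\partial_\theta\varphi_1$. The bracket $\{\varphi,q\}$ lies in $H^1_0$, because $\varphi$ and $q$ vanish on $\partial D$, and its norm is at most $C\|\sigma\|_{L^2}$. Hence

$$
\|\nabla\sigma\|_{L^2}^2\le C\big(\|\nabla\varphi_1\|_{L^2}^2+\|\nabla\varphi_1\|_{L^2}\|\sigma\|_{L^2}+\|\sigma\|_{L^2}\big).
$$

If $\hat\sigma=0$, then $\hat\varphi_1=0$, and the right-hand side tends to zero. $\square$

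**Theorem 5.3.** *Let $\Omega=D$, and let Assumption 2.1 hold with radial $\psi_\infty$. There is a smooth function $\xi$, with $\xi=\Delta\xi=0$ on $\partial D$, such that for every large $\lambda$ the Jacobian $F'$ has a nontrivial kernel at a state*

$$
\psi=\psi_\infty+\delta_\lambda\xi,\qquad\omega=-\Delta\psi,\qquad0<\delta_\lambda\le C\lambda^{-1/2}.
$$

*Consequently, any ball in $Z$ about $x_\lambda$ on which the Newton step for $F$ is everywhere uniquely defined has radius $O(\lambda^{-1/2})$.*

*Proof.* Choose $0<t_-<t_1<t_+$ so that $I-t\mathcal M$ is invertible for all $t\in[t_-,t_+]$ other than $t_1$. Since the eigenvalue is simple, there is a functional $\ell$ on $L^2(I_0)$ with $\ell\mathcal M=\ell/t_1$ and $\ell(\nu)=1$.

Suppose that, along a sequence $\lambda\to\infty$, the operator $J_{\lambda,t}$ is injective for all $t\in[t_-,t_+]$. Then $\sigma_t=J_{\lambda,t}^{-1}f$ exists, and $h_\lambda(t)=\ell(r\langle\sigma_t\rangle')$ is continuous in $t$.

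Take any values $t=t(\lambda)$ in the interval, and put $\varepsilon=(1+\|\nabla\sigma_t\|_{L^2})^{-1}$. Along a subsequence, Lemma 5.2 applies to $\varepsilon\sigma_t$ and gives (5.5). The limit $\mu$ is nonzero. Otherwise $\varepsilon\sigma_t\to0$ strongly, so $\hat\varepsilon=1$, and (5.5) would give $\nu=0$. There are two cases.

* If $\hat t\ne t_1$, then $\mu=\hat\varepsilon\nu/(1-\hat t/t_1)$ with $\hat\varepsilon>0$.
* If $\hat t=t_1$, then applying $\ell$ to (5.5) gives $\hat\varepsilon=0$, and $\mu$ is a nonzero multiple of $\nu$.

In both cases $\ell(\mu)\ne0$. Since the values $t(\lambda)$ were arbitrary, $h_\lambda$ has no zero in $[t_-,t_+]$ for large $\lambda$. But the first case also gives $h_\lambda(t_-)>0>h_\lambda(t_+)$ for large $\lambda$, which contradicts continuity.

For radial $\psi_\infty$, Assumption 2.3 holds by the proof of Proposition A.1 below. The last assertion therefore follows from Theorem 4.3(i). $\square$

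For large $\lambda$, these singular states lie in the ball from which MSPIN converges quadratically.

## 6. Conclusion

For nondegenerate single-eddy flows with zero-vorticity walls, MSPIN has a convergence radius, a quadratic error constant, and a Krylov iteration bound that are independent of the Reynolds number. For the flows in the disk considered in section 5, the radius of Newton's method tends to zero. The difference comes from the vorticity solve, which makes the vorticity nearly constant along the current streamlines before the system is linearized. Extensions to no-slip boundary layers, to flows with separatrices, and to discrete problems remain open.

## Appendix A. Examples

We verify the assumptions for two families. As before, all forcings are smooth and vanish on the boundary.

**Proposition A.1.** *Let $\Omega=D$ and $U=K^2\langle g\rangle$. If $U'(r)/r<0$ on $[0,1]$, then Assumptions 2.1 and 2.3 hold with $\psi_\infty=U$. This is the case whenever $g\ge0$ and $g\not\equiv0$.*

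*Proof.* Both $U$ and $-\Delta U$ are smooth functions of $r^2$, and the derivative of $U$ with respect to $r^2$ does not vanish. Hence $-\Delta U=W(U)$ with $W$ smooth and $W(0)=0$. Since $g+\Delta W(U)=g-\langle g\rangle$, (2.3) holds.

The space $\mathcal I$ consists of the radial functions in $H^1_0$. So (2.5) gives $\mathcal A\varphi^\perp=0$, and $\varphi$ is radial by (5.1). Then $\langle\{\varphi,\zeta\}\rangle=0$. Taking $w=W'\varphi+v$ gives $w=0$, and hence $\varphi=0$.

If $g\ge0$ and $g\not\equiv0$, then $K\langle g\rangle>0$ in $D$, and

$$\frac{U'(r)}r=-\frac1{r^2}\int_0^rs\,K\langle g\rangle\,ds<0$$

on $[0,1]$. $\square$

*Remark A.2.* The Gauss–Seidel sweep $\psi\mapsto KS(\psi)$ can be unstable under these hypotheses. Choose a smooth radial $U$ with $U'/r<0$, with $U=-\log r$ near $r=1$, and with $U'=-e^{kr}$ on $[\frac13,\frac23]$. Put $g=\Delta^2U$, so that $x_\lambda=x_\infty$ and we may take $\zeta=0$.

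On the angular mode one, the compactness argument of Lemma 4.2 shows that $KS'(U)$ tends in norm to $\varphi\mapsto K(W'\varphi)$. This operator is self-adjoint in $H^1_0$, with Rayleigh quotient $\int W'\varphi^2/\int|\nabla\varphi|^2$. On $[\frac13,\frac23]$ we have $W'=-k^2-k/r+r^{-2}$, so for large $k$ it has an eigenvalue below $-1$. The spectral radius of $KS'(U)$ then exceeds one for all large $\lambda$.

**Proposition A.3.** *In any smooth, bounded, simply connected domain, the set of forcings for which Assumptions 2.1 and 2.3 can be satisfied is open with respect to the $H^1$ norm. It is nonempty if $\partial\Omega$ has positive curvature.*

*Proof.* We begin with the second assertion. Let $\kappa_1<\kappa_2\le\cdots$ be the Dirichlet eigenvalues, and let $\psi_\infty$ be a positive first eigenfunction. Cabré and Chanillo [7] proved that, in a smooth bounded planar domain with positively curved boundary, a positive semistable solution of $-\Delta u=f(u)\ge0$ with smooth $f$ and zero boundary values has a unique critical point, which is a nondegenerate maximum. This applies to $\psi_\infty$, and Hopf's lemma excludes critical points on the boundary. So Assumption 2.1 holds with $W(s)=\kappa_1s$, $g=\kappa_1^2\psi_\infty$, and $\zeta=0$.

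In (2.5), let $\sigma=\kappa_1\varphi+v=-\Delta\varphi$ have coefficients $\sigma_j$ in an orthonormal eigenbasis. The choice $w=v$ gives $\sum(\kappa_j-\kappa_1)\sigma_j^2=0$, and the choice $w=\psi_\infty$ gives $\sigma_1=0$. Thus $\varphi=0$.

To prove openness, let $g$ satisfy both assumptions, and let $\tilde g$ be close to $g$ in $H^1$. Tildes denote quantities associated with $\tilde g$.

*The limit flow.* We have $\tilde S(\psi)-S(\psi)=R(\psi)(\tilde g-g)$. By (3.1) and (3.4), $\tilde{\mathcal F}-\mathcal F$ is $O(\|\tilde g-g\|_{H^1})$ in $C^1(\mathcal N)$, uniformly in $\lambda$. Hence, for large $\lambda$, the contraction argument in Theorem 4.3 gives a zero $(\tilde\omega_\lambda,\tilde\psi_\lambda)\in\mathcal N$, and $\tilde{\mathcal J}^{-1}$ is uniformly bounded on $\mathcal N$.

By (3.1), $\tilde\omega_\lambda$ is bounded in $Y^2$. A subsequence of the zeros therefore converges in $Z$ to a pair $(\tilde\omega,\tilde\psi)$ with

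$$\tilde\omega=-\Delta\tilde\psi\in H^2,\qquad \tilde\psi\in\mathcal B\cap H^4,\qquad \{\tilde\psi,\tilde\omega\}=0.$$

By Lemma 3.2 and (2.4), $\tilde\omega=\tilde W(\tilde\psi)$ for some function $\tilde W$ with $\tilde W(0)=0$. Test the vorticity equation with $h(\tilde\psi_\lambda)$, where $h$ is smooth and $h(0)=0$, and pass to the limit. The coarea formula gives

$$
\tilde W'(s)\int_{\{\tilde\psi>s\}}\tilde\omega=\int_{\{\tilde\psi>s\}}\tilde g, \tag{A.1}
$$

which is (2.3) for the new flow.

*Smoothness.* Let $\Phi$ be the map of Lemma 3.2 for $\tilde\psi$. For a function $u$ on $\Omega$, let $N_u(y)$ be the mean of $(u/\det D\Phi)\circ\Phi^{-1}$ over the disk of radius $|y|$ about the origin. Then (A.1) reads

$$
\nabla\tilde\omega=\big((N_{\tilde g}/N_{\tilde\omega})\circ\Phi\big)\nabla\tilde\psi.
$$

The denominator is positive on $\overline D$, because $\int_{\{\tilde\psi>s\}}\tilde\omega=\oint_{\{\tilde\psi=s\}}|\nabla\tilde\psi|$ and $\tilde\omega>0$ at the maximum of $\tilde\psi$. Taking means over disks is bounded on every $H^j(D)$, as is seen from the formula $\pi^{-1}\int_Dv(zy)\,dz$, where $zy$ is the complex product.

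Suppose that $\tilde\psi\in H^k$ with $k\ge4$. Then $\Phi\in H^{k-1}$, and composition with $\Phi^{\pm1}$ preserves $H^{k-2}$ [4]. Hence $\nabla\tilde\omega\in H^{k-2}$, and $\tilde\psi\in H^{k+1}$. By induction, $\tilde\psi$ and $\Phi$ are smooth. A smooth radial function is a smooth function of $|y|^2$, so $\tilde W$ is smooth. Thus Assumption 2.1 holds for $\tilde g$.

*Nondegeneracy.* Let $(\varphi,v)$ solve (2.5) for the new flow. In the coordinates $\Phi$, (4.5) is a radial elliptic equation with smooth coefficients and $L^2$ data. So $v\in H^2$, and $\varphi\in X$.

Equation (4.5) determines $v\in\mathcal I$ uniquely. The limit argument of Lemma 4.2 therefore gives $R(\tilde\psi)\tilde H'(\tilde\psi)\varphi\to v$ in $Y$. By (4.3), which needs only Assumption 2.1, $(I-K\tilde S'(\tilde\psi))\varphi\to0$. The uniform bound on $\tilde{\mathcal J}^{-1}$ forces $\varphi=0$. $\square$
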